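\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aut}{\operatorname{aut}}

\begin{document}

\title{Long-Range Frustration in the Optimal Disruption of Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cheapest way to destroy all feedback in a directed network is to remove a minimum feedback arc set. The spin glass theory of this problem assumes replica symmetry, under which distant parts of a random network respond independently. We test this assumption rigorously on the directed Erd\H{o}s--R\'enyi graph with $N$ nodes and fixed arc density $\alpha$. At zero temperature it says that the changes of the optimum caused by two random arcs add up, with probability tending to one. We prove that this holds if and only if $\alpha\le1$, so it fails as soon as there is a giant strongly connected component. For every $\alpha>1$, with probability bounded away from zero, one random arc changes the union of all minimum feedback arc sets by order $N$ arcs. The proof shows that additivity would make the cavity messages both locally determined and critical at every height, and that these properties are incompatible. For the model with continuous heights at finite inverse temperature $x$, we prove that distant heights stay correlated whenever $(1-e^{-x})\sqrt\alpha$ exceeds an absolute constant.
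\end{abstract}

\maketitle

\section*{Introduction}

The feedback in a directed network is confined to its strongly connected components (SCCs). A set of arcs whose removal leaves no directed cycle is a feedback arc set (FAS), and the smallest such sets single out the interactions on which the feedback depends. Finding one is NP-hard. Zhao and Zhou \cite{ZZ} gave each node one of $H$ heights, charged for every arc that fails to point downward, and treated the resulting spin glass model by the cavity method. Their belief propagation equations, like those of later studies \cite{ZZ2,XZ}, rest on replica symmetry. They left open whether and where this assumption breaks down. For which arc densities is it correct?

Other problems suggest that it should survive in some range above the percolation threshold. Minimum vertex cover is replica symmetric up to mean degree $e$ \cite{WH}. The undirected analogue of our problem only asks for a spanning forest, and it responds additively at every density. We show that for directed Erd\H{o}s--R\'enyi graphs at zero temperature there is no such range. Long-range frustration, a notion introduced for vertex cover by Zhou \cite{Zhou}, appears together with the giant SCC at arc density one \cite{Karp}. At large density we also prove that replica symmetry is broken at all low positive temperatures.

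Earlier rigorous work on the FAS of random graphs includes counting bounds on its size \cite{DKR}. On random regular graphs, Coja-Oghlan, Loick, Mezei and Sorkin \cite{CLMS} located the symmetry breaking transition of the Ising antiferromagnet. Chen, Wang and Zhang \cite{CWZ} used a variance decomposition to restrict the belief propagation fixed points that replica symmetry allows. Those models have finitely many spin values and an explicit constant fixed point, and ours has neither. We use the notion of endogeny of Aldous and Bandyopadhyay \cite{AB}. The closest analogue of our main step is the theorem of R\'ath, Swart and Terpai \cite{RST} that frozen percolation, another self-organized critical system, is not endogenous. The idea that small dense subgraphs carry little Fourier weight comes from Friedgut \cite{Friedgut}.

\section*{From optimal disruption to the Bethe--Peierls assumption}

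Throughout, $D$ is the directed Erd\H{o}s--R\'enyi graph on $N$ nodes. Each ordered pair of distinct nodes is an arc independently with probability $p=\alpha/N$, where $\alpha$ is fixed. We write whp for ``with probability tending to one''.

A \emph{ranking} is a linear order of the nodes. It satisfies the arc $(i,j)$ if $i$ is above $j$. The size $f(D)$ of a minimum FAS is the least number of arcs violated by a ranking. For an ordered pair $e$, put
\[
\nabla_e f=f(D\cup\{e\})-f(D\setminus\{e\})\in\{0,1\}.
\]
Let $\Gamma^*(D)$ be the union of all minimum FASs. An arc $e$ of $D$ lies in $\Gamma^*(D)$ exactly when $\nabla_ef=1$.

At zero temperature, the replica symmetric (Bethe--Peierls) assumption is that the energy shifts caused by distant local changes add up \cite{MP}. Its simplest instance is $Q_N\to0$, where
\[
Q_N=\Pb(\nabla_e\nabla_{e'}f\ne0)
\]
and $e,e'$ are distinct uniformly random ordered pairs, independent of $D$.

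\begin{theorem}\label{zero}
If $\alpha\le1$, then $Q_N\to0$. If $\alpha>1$, there is $c=c(\alpha)>0$ such that, for all large $N$,
\[
Q_N\ge c
\qquad\text{and}\qquad
\Pb\big(|\Gamma^*(D\cup\{e\})\,\triangle\,\Gamma^*(D)|\ge cN\big)\ge c .
\]
\end{theorem}

\begin{corollary}
Let $\alpha>1$ and $(2\alpha)^{r_N}=o(N)$. Any rule that decides whether an arc lies in $\Gamma^*(D)$ from the part of $D$ within undirected distance $r_N$ of that arc misclassifies at least $c(\alpha)N$ arcs in expectation, for large $N$.
\end{corollary}

This covers message passing run for $r_N$ parallel rounds, with any number of heights and at any temperature.

\section*{Height representation without a maximal height}

We prove Theorem \ref{zero} by assuming additivity and following it to a contradiction. It leads to a cavity equation in which $H$ does not appear. A node receives a lower bound $a_k\in[0,1]$ on its height from each successor $k$, and an upper bound $b_k\in[0,1]$ from each predecessor $k$. Its energy and its own bounds are
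\begin{equation}\label{cav}
E(h)=\sum_{\text{successors}}\one\{h<a_k\}+\sum_{\text{predecessors}}\one\{h>b_k\},
\qquad a=\min\M,\qquad b=\max\M,
\end{equation}
where $\M$ is the set of minimizers of $E$ on $[0,1]$.

Give a node independent Poisson$(\alpha)$ numbers of successors and predecessors, with independent inputs $a_k\sim A$ and $b_k\sim B$. The laws $(A,B)$ are a \emph{solution} if they have no common atom and the outputs satisfy $a\sim A$ and $b\sim B$. Put
\[
\theta(y)=\Pb(y\in\M).
\]
A solution is \emph{critical} if two conditions hold:
\begin{itemize}
\item $\alpha\theta(y)=1$ for all $0<y<1$;
\item apart from an atom of $A$ at $0$ and an atom of $B$ at $1$, both laws have densities on $(0,1)$ bounded between positive constants.
\end{itemize}
The first condition says that a bound at any interior height is passed on to one neighbor on average.

Let $\T$ be the Galton--Watson tree in which each node has Poisson$(\alpha)$ successors and Poisson$(\alpha)$ predecessors as children. Let $\T_\ell$ be its truncation at depth $\ell$. Put independent inputs at depth $\ell$ and apply \eqref{cav} along every arc in both directions. For a solution, the resulting messages are consistent in law as $\ell$ grows, so they define messages on $\T$.

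\begin{proposition}\label{limit}
If $Q_N\to0$ along a subsequence, then along a further subsequence $D$ converges locally to $\T$ with the messages of a random solution $(A,B)$. In the limit, an arc lies in $\Gamma^*$ exactly when the message $b$ from its tail is less than the message $a$ from its head.
\end{proposition}

\begin{proposition}\label{crit}
If $\alpha>1$, the solution constructed for Proposition \ref{limit} is almost surely critical, after a monotone change of the height scale.
\end{proposition}

\section*{Locality of the cavity messages}

Fix a solution. Run \eqref{cav} twice on the same tree $\T_\ell$, with independent sets of boundary inputs. Call the outputs at the root $a,b$ and $a',b'$, and put
\[
v_\ell(y)=\E\Var\big(\one\{a<y\}\mid\T_\ell\big),
\qquad
d_\ell=\E|a-a'|+\E|b-b'| .
\]
We have $\E|a-a'|=2\int_0^1v_\ell(y)\,dy$, and likewise for $b$. Hence $v_\ell$ and $d_\ell$ are nonincreasing in $\ell$. The messages are functions of the tree, or \emph{endogenous}, when $d_\ell\to0$.

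\begin{proposition}\label{nonlocal}
Every critical solution has $\inf_\ell d_\ell>0$.
\end{proposition}

\begin{proposition}\label{local}
The solution in Proposition \ref{crit} has $d_\ell\to0$ almost surely.
\end{proposition}

The mechanism behind Proposition \ref{nonlocal} is as follows. A mean discrepancy $d$ reverses the order of a lower and an upper bound with probability of order $d$, and this moves the minimizers far. After $j$ further steps, criticality leaves a discrepancy of order at least $1/j$. Since $\sum1/j$ diverges, a small $d$ would produce more than itself. Proposition \ref{local} holds because additivity confines the Fourier spectrum of $f$ to subgraphs with $o(N)$ arcs, and these are nearly forests. The proofs are in Supplementary Information sections I--V.

\begin{proof}[Proof of Theorem \ref{zero} and the Corollary]
The pair $(u,v)$ can raise $f$ only if there is a directed path from $v$ to $u$. For $\alpha\le1$, the number of nodes reachable from $v$ is tight, by comparison with a branching process. So whp there is no such path, even after $e'$ is added, and $Q_N\to0$.

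For $\alpha>1$, Propositions \ref{limit}--\ref{local} show that no subsequence of $Q_N$ tends to zero. Summing over the possible arcs gives
\[
\E|\Gamma^*(D\cup\{e\})\,\triangle\,\Gamma^*(D)|=\alpha NQ_N+O(1).
\]
This symmetric difference has at most $|D|+1$ elements, so its second moment is $O(N^2)$. The Paley--Zygmund inequality gives the last claim of the theorem.

For the Corollary, condition on $e\in D$. The graphs $D$ and $D\cup\{e'\}$ have the same law up to $o(1)$ in total variation. Whp they agree within distance $r_N$ of $e$. The correct answers differ with probability $Q_N+o(1)$, so the rule errs on $e$ with probability at least $Q_N/2-o(1)$.
\end{proof}

\section*{The spin glass model at finite temperature}

Letting $H\to\infty$ in the model of \cite{ZZ} gives the Gibbs measure on $[0,1]^N$ with density proportional to
\[
\exp\big(-x\,\#\{(i,j)\in D:\ h_i<h_j\}\big).
\]
Here replica symmetry means that two random nodes have asymptotically independent heights. With $\Cov$ denoting the Gibbs covariance, it says that
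\[
C_N=\E\int_0^1\Cov\big(\one\{h_1\le r\},\one\{h_2\le r\}\big)^2\,dr
\]
tends to zero.

\begin{theorem}\label{finite}
There is an absolute constant $\lambda_0$ such that $\liminf_NC_N>0$ whenever $0<x<\infty$ and $(1-e^{-x})\sqrt\alpha\ge\lambda_0$.
\end{theorem}

For large $\alpha$, this covers every finite $x\ge2\lambda_0/\sqrt\alpha$. The proof, in Supplementary Information section VI, counts nodes that hesitate between two distant heights. Under replica symmetry they would be joined by more correlated arcs than a random graph can provide.

\section*{Discussion}

On directed Erd\H{o}s--R\'enyi graphs, the minimum FAS responds additively only when there is no giant SCC to disrupt. Above that threshold, a single interaction can change a positive fraction of the arcs that take part in optimal disruptions. The cause is the unbounded range of heights, which would force a replica symmetric state to be critical at every level.

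Three questions remain. First, Theorem \ref{zero} takes the temperature to zero before $N\to\infty$. Theorem \ref{finite} treats fixed temperature only for large $\alpha$, and we do not know whether it extends to all $\alpha>1$ at large $x$. Second, we do not determine the FAS density or the error of its replica symmetric estimate. A failure of additivity alone implies neither such an error nor algorithmic hardness; in maximum matching, parity can spoil additivity. Third, we have not treated finite $H$ or the regular and scale-free ensembles of \cite{ZZ}.

\newpage
\begin{center}
\textbf{Supplementary Information}
\end{center}

\section{Three Facts on Directed Random Graphs}

Distances between laws are in total variation.

\smallskip\noindent
(F1) Adding a fixed number of uniform arcs changes the law of $D$ by $o(1)$. Indeed, the number of arcs is binomial with diverging variance, and $D$ is uniform given this number.

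\smallskip\noindent
(F2) Delete all arcs touching $k$ uniform nodes, and call the result $D^\circ$. Its law has density $\binom Ik/\E\binom Ik$ with respect to that of $D$, where $I$ counts isolated nodes. Since $I/N\to e^{-2\alpha}$, the two laws differ by $o(1)$. Up to $o(1)$, the deleted arcs form disjoint stars with Poisson$(\alpha)$ in- and out-degrees, whose outer ends are independent uniform nodes, independent of $D^\circ$. Repeating the deletion at these ends, we can write $D=D^\circ\cup\T_\ell$ around a uniform root. The nodes at depth $\ell$ are independent and uniform, and the other nodes of $\T_\ell$ are isolated in $D^\circ$.

\smallskip\noindent
(F3) For each $\epsilon>0$ there is $\eta>0$ such that $\sum_K(4p)^{|K|}\to0$. Here $K$ runs over directed graphs on $v\le\eta N$ of the nodes with $|K|=\lfloor(1+\epsilon)v\rfloor+1$ arcs. Indeed, the terms with a given $v$ sum to at most
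\[
(eN/v)^v(4e\alpha v/N)^{|K|}\le C^v(v/N)^{\max(1,\epsilon v)} .
\]
In particular, whp any $v\le\eta N$ nodes span at most $(1+\epsilon)v$ arcs of $D$.

\section{Derivation of the Cavity Equation}

In sections II, III and V we work along a subsequence with $Q_N\to0$. By (F1) and induction, independent uniform pairs $e_1,\dots,e_k$ satisfy whp
\begin{equation}\label{add}
f(D\cup\{e_1,\dots,e_k\})=f(D)+\sum_i\nabla_{e_i}f(D).
\end{equation}
Write $u\prec v$ if $u$ is below $v$ in every optimal ranking of $D$. For $(u,v)\notin D$, this means $\nabla_{(u,v)}f=1$.

\subsection{Attaching a forest}

Let $T$ be a fixed finite oriented forest in which some leaves are declared \emph{terminals}. Identify the terminals with independent uniform nodes of $D$, and let the other nodes of $T$ be new or isolated. A directed path of $T$ from a terminal $u$ to a terminal $v$ is \emph{blocked} if $u\prec v$. Let $\tau(T)$ be the least number of arcs of $T$ meeting all blocked paths.

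\begin{lemma}\label{forest}
Whp $f(D\cup T)=f(D)+\tau(T)$.
\end{lemma}

\begin{proof}
The incidence matrix of arcs and directed paths in an oriented forest is a network matrix, hence totally unimodular \cite{Schrijver}. By linear programming duality there are $\tau(T)$ arc-disjoint blocked paths. Their ends are distinct, because terminals are leaves. Replacing each path by one arc between its ends, and discarding the rest of $T$, cannot increase $f$. Equation \eqref{add}, applied to each of the finitely many matchings of terminals, gives the lower bound.

For the upper bound, delete $\tau(T)$ arcs meeting all blocked paths. It suffices to find an optimal ranking of $D$ with $u$ above $v$ whenever a directed path still leads from terminal $u$ to terminal $v$. The other nodes of $T$ can then be inserted without violating a remaining arc.

So fix a set $P$ of pairs consisting of a source terminal and a sink terminal. Call a placement of the $n$ terminals \emph{bad} if $u\not\prec v$ for all $(u,v)\in P$, but no optimal ranking satisfies all of $P$. Let $\varphi$ be the fraction of bad placements. We show that $\varphi\to0$ in probability.

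For each terminal $u$, choose $n$ independent uniform nodes $u^w$, indexed by the terminals $w$. Apply Jensen's inequality once per terminal. It shows that, with conditional probability at least $\varphi^{n^n}$, all $n^n$ placements formed from these copies are bad. In that case $u^v\not\prec v^u$ for every $(u,v)\in P$. The pairs $(u^v,v^u)$ are independent and uniform. By \eqref{add}, outside an event of probability $o(1)$, one optimal ranking satisfies them all. In that ranking take the highest copy of each source and the lowest copy of each sink. This placement satisfies $P$, so it is not bad. Hence $\E\varphi^{n^n}\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{limit}}

Take independent uniform test nodes $u_1,u_2,\dots$ and $v_1,v_2,\dots$. The event
\[
u_1\prec v_1,\quad u_2\prec v_2,\quad u_1\not\prec v_2,\quad u_2\not\prec v_1
\]
has vanishing probability. Otherwise \eqref{add} would give an optimal ranking with $u_1>v_2>u_2>v_1>u_1$.

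Pass to a subsequence along which the array $(\one\{u_i\prec v_j\})_{i,j}$ converges in law. The limit is separately exchangeable and its rows are nested. Such arrays have a threshold representation (compare \cite{DHJ}), which we choose as follows. Arrange the rows and columns in one weak order, in which a row precedes a column exactly when their entry is $1$. Only identical rows, or identical columns, are tied. The position of an element is the frequency of elements before it plus half the frequency of elements tied with it, rows and columns being weighted equally. By exchangeability, untied elements almost surely get different positions. Move the zero columns to $0$ and the zero rows to $1$. Both classes have positive frequency, because of isolated nodes.

By the Aldous--Hoover theorem, the column positions $a_j$ and row positions $b_i$ are independent given their empirical laws $A$ and $B$. The entry of the array is $\one\{b_i<a_j\}$, and $A,B$ have no common atom. The representation is \emph{reduced}: almost surely, two distinct column positions have positive $B$-mass between them, and two distinct row positions have positive $A$-mass between them.

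In the limit, place each source terminal of a forest $T$ at its height $b$ and each sink terminal at its height $a$. Then
\[
\tau(T)=\min_h\#\{(i,j)\in T:\ h_i<h_j\},
\]
where the other nodes have free heights in $[0,1]$. Indeed, the counted arcs meet every blocked path. Conversely, after deleting a set that meets all blocked paths, give each free node the largest height of a sink terminal that it can still reach, or $0$ if there is none.

Energies are integers. So minimizing over the branch of a successor $k$ leaves a constant plus $\one\{h<a_k\}$, where $a_k$ is the lowest optimal height of $k$ in its branch. Predecessors are symmetric. Thus $\tau$ is computed by \eqref{cav}.

Apply (F2) at $v_1$ and Lemma \ref{forest} to $D^\circ$. Entries between other test nodes are whp the same in $D$ and $D^\circ$, so both graphs give the same $(A,B)$. The column of $v_1$ in $D$ converges to $(\one\{b_i<a\})_i$, where $a$ is the output of \eqref{cav} for its Poisson star. This output is $0$ or an input $a_k$, so it is the position of that column. Hence $a\sim A$ given $(A,B)$. In the same way $b\sim B$, so $(A,B)$ is a solution.

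Finally, mark each arc $e=(u,v)$ of $D$ with three numbers. They are $\one\{e\in\Gamma^*\}$, the fraction of nodes $w$ with $w\prec v$ in $D\setminus\{e\}$, and the fraction with $u\prec w$ there. By (F2) and Lemma \ref{forest}, the marks near a uniform root converge jointly with the test array. Their limits are $\one\{b<a\}$, $B([0,a))$ and $A((b,1])$, where $a,b$ are the messages on that arc of $\T$. By reducedness, the last two determine $a$ and $b$. \qed

\smallskip
As a local limit of finite graphs, the marked tree obeys the mass-transport principle \cite{AL} conditionally on $(A,B)$. In particular, the expected number of marked paths of a given kind whose $j$th arc is the root arc does not depend on $j$. This remains true if countably many further marks are carried to the limit along a subsequence.

\section{Criticality at Every Height}

We use two properties of an integer-valued energy $E$ of the form \eqref{cav}. Let $a$ be the lowest minimizer of $E(h)+\one\{h<y\}$. Then
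\begin{equation}\label{pass}
a\in\M,\qquad\text{and, for }y>0,\qquad a=y\iff y\in\M .
\end{equation}
Indeed, $a$ is the lowest point of $\M\cap[y,1]$ if this set is nonempty, and $a=\min\M$ otherwise.

The \emph{side energy} of a node on a path is the sum \eqref{cav} over its arcs outside the path.

\begin{lemma}\label{sub}
Almost surely $\alpha\theta(y)\le1$ for all $y\in[0,1]$.
\end{lemma}

\begin{proof}
Condition on $(A,B)$ and suppose $\alpha\theta(y)>1$. Choose $\Delta$ so that
\[
m=\alpha\,\Pb(y\in\M\text{ and there are at most }\Delta-2\text{ inputs})>1 .
\]
Call a directed path $z_0\to\dots\to z_{\ell+1}$ \emph{open} if its ends are leaves, and each interior node has degree at most $\Delta$ and side energy minimal at $y$. Induction from both ends shows that every arc of an open path has $a\le y\le b$. So open paths avoid $\Gamma^*$.

Root the limiting tree at an arc, and let $Z_j$ count the open paths whose $j$th arc is the root arc, $0\le j\le\ell$. This is a product of two independent counts, one for each side. A side with $n$ interior nodes has mean count $e^{-2\alpha}m^n$. Sorting pairs of paths by the node where they split bounds its second moment by $m^n+\alpha^2\sum_{k=1}^nm^{k-1+2(n-k)}\le Cm^{2n}$. Hence
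\begin{equation}\label{mom}
\E Z_j=e^{-4\alpha}m^\ell,\qquad \E Z_j^2\le Cm^{2\ell}.
\end{equation}

We now bound the number of paths using the finite graph. Fix $\epsilon>0$ and take $\eta$ from (F3), with $1/\eta$ an integer. Cut an optimal ranking into at most $2/\eta$ consecutive blocks of at most $\eta N$ nodes. Consider the arcs that lie inside a block and join nodes of degree at most $\Delta$.

As in \cite{JT}, whp we can delete a set $S$ of at most $3\epsilon N$ of them so that all remaining components have at most $L=1+\Delta/\epsilon$ nodes. Indeed, a component with $v>1/\epsilon$ nodes becomes a tree after at most $\epsilon v+1\le2\epsilon v$ deletions. Repeatedly cutting off a minimal subtree with at least $1/\epsilon$ nodes takes at most $\epsilon v$ more. Carry $S$ and the block labels to the limit, for all integers $\Delta$ and $1/\epsilon$ at once.

By \eqref{mom} and Cauchy--Schwarz,
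\[
\sum_j\E\big[Z_j\one\{\text{root arc}\in S\}\big]\le C\sqrt\epsilon\,\ell m^\ell .
\]
Apply mass transport and Markov's inequality. In expectation, at least $e^{-4\alpha}m^\ell/2$ open paths start with the root arc and contain at most $C'\sqrt\epsilon\,\ell$ arcs of $S$. Here $C'$ does not depend on $\epsilon$ or $\ell$.

Every optimal ranking satisfies the arcs outside $\Gamma^*$. So an open path changes block at most $2/\eta$ times. Between block changes and arcs of $S$, it stays in a component of size at most $L$. A path in a tree is determined by its ends, so
\[
e^{-4\alpha}m^\ell/2\le(\Delta L)^{C'\sqrt\epsilon\,\ell+2/\eta+1}.
\]
Letting $\ell\to\infty$ and then $\epsilon\to0$ gives $m\le1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}]
Let $n_y$ count the inputs $a_k$ equal to $y$. A positive output $a$ equals one of the inputs. By \eqref{pass} and the Mecke formula \cite{LP}, on $(0,1]$ we have
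\[
A(dy)=\alpha\,\E\Big[\frac{\one\{y\in\M\}}{1+n_y}\Big]A(dy).
\]
At an atom this would force $\alpha\theta(y)>1$, because the event $\{y\in\M,\ n_y=1\}$ has positive probability. By Lemma \ref{sub}, $A$ has no atom in $(0,1]$. It follows that $\alpha\theta=1$ there, $A$-almost everywhere. Symmetrically, $B$ has no atom in $[0,1)$.

If $A$ were concentrated at $0$, the array would vanish and $B$ would be concentrated at $1$. Then $\theta=1$, against Lemma \ref{sub} and $\alpha>1$. So $A((0,1))>0$. By reducedness and the absence of atoms, $A$ and $B$ have the same support in $(0,1)$. The function $\theta$ is continuous on $(0,1)$ and constant on the gaps of this support. Hence $\alpha\theta=1$ on all of $(0,1)$.

For $I=(y,y')$ with $0<y<y'<1$, it follows that
\[
\Pb(y'\in\M,\ y\notin\M)=\Pb(y\in\M,\ y'\notin\M).
\]
The left event needs an input $a_k\in I$, and it occurs if that is the only input. Its probability therefore lies between $e^{-2\alpha}\alpha A(I)$ and $\alpha A(I)$. The same holds for the right event with $B$. Thus $e^{-2\alpha}A\le B\le e^{2\alpha}A$ on $(0,1)$. Use the normalized distribution function of $A+B$ on $(0,1)$ as the new height scale. This almost surely preserves the order of the inputs, and gives the required densities.
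\end{proof}

\section{Critical Solutions Are Not Local}

We prove Proposition \ref{nonlocal}. In this section, constants $c,C>0$ depend only on $\alpha$ and the solution. A positive output $a$ is one of the boundary inputs, and these have no positive atoms. So $a\ne a'$ almost surely when $a>0$, and $d_\ell>0$ for every $\ell$. Suppose that $d_\ell\to0$.

\subsection{A discrepancy shuts an interval}

Fix five disjoint closed intervals of length $1/10$ in $(0,1)$. Consider a node whose Poisson children carry pairs of inputs produced by trees of depth $r$. Let $\M,\M'$ be its two sets of minimizers. Say that $Y$ is \emph{shut} if $Y\subset\M$ and $Y\cap\M'=\emptyset$. We claim that one of the five intervals, call it $Y_r$, satisfies
\begin{equation}\label{shut}
\Pb(Y_r\text{ is shut})\ge c\,d_r .
\end{equation}

Take pairs $(a,a')$ and $(b,b')$ from two independent trees of depth $r$. Put
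\[
\kappa=\Pb(b<a,\ a'<b')=\E\Var\big(\one\{b<a\}\mid\text{both trees}\big).
\]
Conditioning also on $b$ can only reduce the mean conditional variance. So $\kappa\ge\Pb(a'<b<a)\ge c\,\E|a-a'|$. The same argument applies with $a$ and $b$ exchanged, and $\kappa\ge c\,d_r$.

On the event defining $\kappa$, one interval $Y$ of the five contains none of $a,a',b,b'$. There are three cases.
\begin{itemize}
\item $Y$ separates $a$ from $a'$. The two orders have equal unconditional probability. If $a<Y<a'$, a node whose only child is this successor has $Y$ shut.
\item $Y$ separates $b$ from $b'$. This is symmetric.
\item All four points lie on one side of $Y$. A node with exactly these two children has $\M=[0,b]\cup[a,1]$ and $\M'=[a',b']$, so $Y$ is shut.
\end{itemize}
For some interval, one case has probability at least $\kappa/15$. Each of the three sets of children has a fixed positive probability. This proves \eqref{shut}.

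\subsection{A shut interval produces discrepancies on many scales}

Fix a small $\eta\le1/40$. For $0\le j\le1/\eta$ and large $\ell$, put $Y=Y_{\ell-j-1}$. Call a directed path $z_0\to\dots\to z_{j+1}$ from the root of $\T_\ell$ a \emph{witness} if:
\begin{enumerate}
\item the message $y=a(z_{j+1})$ lies in the middle half of $Y$;
\item the two side energies at $z_j$ shut $Y$;
\item for each $i<j$, both side energies at $z_i$ are minimal on all of $W=[y-\eta,y+\eta]$.
\end{enumerate}

On a witness, \eqref{pass} gives $a(z_i)=y$ for all $i$. It also gives $a'(z_j)\notin Y$, and $Y$ contains $W$. For $i<j$, the message $a'(z_i)$ is $0$, a side input, or $a'(z_{i+1})$. By condition 3, no side input lies in the interior of $W$. Hence $|a-a'|\ge\eta$ at the root.

There is almost surely at most one witness, over all $j$. Its path must lead toward the unique boundary input equal to $a$. Its index $j$ is the first at which the second side energy is not minimal at $y$.

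We next bound the probability of condition 3 at one node, for a given $y$. The first side energy is minimal at $y$ with probability $1/\alpha$. Except with probability $C\eta$, no input of either copy lies in $W$. Whether $y\in\M$ depends only on comparisons of the inputs with $y$, and of lower bounds with upper bounds. Put $r=\ell-i-1$. If no input lies in $W$, a comparison with $y$ can differ between the copies only when an input moves by $2\eta$. This has probability at most $Cd_r/\eta$. Since the densities are bounded, a comparison of the second kind differs with probability at most $Cd_r$. As $d_r\to0$, condition 3 holds at $z_i$ with probability at least $(1-C\eta)/\alpha$ once $\ell\ge\ell_0(\eta)$.

By the Mecke formula, each arc of the path contributes a factor $\alpha$, and the side inputs at different nodes are independent. So, for $\eta$ below a fixed constant, \eqref{shut} gives
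\[
\Pb(|a-a'|\ge\eta)\ge\sum_{0\le j\le1/\eta}c\,d_{\ell-j-1}(1-C\eta)^j\ge\frac{c\,d_\ell}{\eta}.
\]
Apply this to $n$ consecutive dyadic values of $\eta$. For all sufficiently large $\ell$,
\[
d_\ell\ge\E|a-a'|\ge\sum_\eta\frac\eta2\,\Pb(|a-a'|\ge\eta)\ge\frac{cn}2\,d_\ell .
\]
Since $d_\ell>0$ and $c$ does not depend on $n$, this is impossible for $n>2/c$. \qed

\section{Additivity Forces Locality}

We prove Proposition \ref{local}. Expand $f=\sum_S\hat f(S)\chi_S$ over sets $S$ of ordered pairs, where
\[
\chi_S=\prod_{e\in S}\frac{\one\{e\in D\}-p}{\sqrt{p(1-p)}} .
\]
Put $\omega(S)=\hat f(S)^2/N$ and $\nabla_K=\prod_{e\in K}\nabla_e$. Let $\E_U$ average over all pairs that touch a node set $U$. For nonempty $K$, Parseval's identity and $|\nabla_Kf|\le2^{|K|}$ give
\begin{equation}\label{pars}
\sum_{\substack{S\supset K\\ S\setminus K\text{ avoids }U}}\hat f(S)^2
=\big(p(1-p)\big)^{|K|}\,\E\big[(\E_U\nabla_Kf)^2\big]\le(4p)^{|K|}.
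\end{equation}
Take $U=\emptyset$ and sum over single arcs, over pairs of arcs, and over stars with at most six arcs. This yields
\begin{equation}\label{sizes}
\sum_S\omega(S)|S|\le\alpha,\qquad
\sum_S\omega(S)|S|^2\le\alpha+\alpha^2NQ_N=o(N),\qquad
\sum_S\omega(S)\sum_z\deg_S(z)^6\le C,
\end{equation}
where $C$ depends only on $\alpha$.

\subsection{Few nodes have three long branches}

Ignoring directions, call $z$ a \emph{center} of $S$ if three paths of length $\ell$ in $S$ start at $z$ and are otherwise disjoint.

A tree with $n$ edges has at most $n/\ell$ centers. To see this, root it and split it into downward paths, always continuing into a deepest branch. A center has two downward branches of depth at least $\ell$, so a path of length at least $\ell$ starts there.

A connected graph with $n$ edges, of which $\gamma$ lie outside a spanning tree, has at most $n/\ell+2\gamma$ centers. Indeed, replace each of these $\gamma$ edges by two pendant paths of length $\ell$, one at each end. This gives a tree and keeps every center.

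Fix $\epsilon>0$ and take $\eta$ from (F3). We bound $\sum_S\omega(S)\,\#\{\text{centers of }S\}$ in three parts.
\begin{itemize}
\item Sets with $|S|>\eta N/2$ have at most $|S|$ centers. They contribute $o(1)$ by \eqref{sizes}.
\item Sets containing a graph $K$ from (F3) have at most $N$ centers. By \eqref{pars}, they contribute at most $\sum_K(4p)^{|K|}=o(1)$.
\item In any other set, a component with a center has $n\ge\ell$ edges and $\gamma\le\epsilon n+1$. These sets contribute at most $\alpha(3/\ell+2\epsilon)$.
\end{itemize}
Since $\epsilon$ is arbitrary, Cauchy--Schwarz and \eqref{sizes} give
\begin{equation}\label{upper}
\Theta_\ell:=\limsup_N\sum_S\omega(S)\sum_{z\text{ a center of }S}\deg_S(z)^3\le C\ell^{-1/2}.
\end{equation}

\subsection{The conditional variance as a sum over shapes}

Fix $(A,B)$, and let $\Phi$ be a bounded function of $\T_n$ and its boundary inputs. A \emph{shape} $\sigma$ is a finite rooted oriented tree of depth at most $n$. It has $|\sigma|$ arcs and $\aut\sigma$ automorphisms.

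Give each node of $\sigma$ of depth less than $n$ additional independent Poisson offspring, grown to depth $n$. Give all nodes at depth $n$ independent inputs. Let $\nabla_\sigma\Phi$ be the iterated difference, over the arcs of $\sigma$, of $\Phi$ evaluated on the component of the root. Let $\Phi_\sigma$ be its conditional mean given the inputs on the depth-$n$ nodes of $\sigma$. Then
\begin{equation}\label{fock}
\E\Phi^2=\sum_\sigma\frac{\alpha^{|\sigma|}}{\aut\sigma}\,\E\Phi_\sigma^2 .
\end{equation}

This is trivial for $n=0$. For the induction step, the children of the root, marked by their orientations and subtrees, form a Poisson process with some intensity $\nu$. The Fock space identity \cite{LP} states that
\[
\E\Phi^2=\sum_{k\ge0}\frac1{k!}\int\big(\E\,\nabla_{\xi_1}\cdots\nabla_{\xi_k}\Phi\big)^2\,d\nu^k,
\]
where $\nabla_\xi$ is the change caused by adding the point $\xi$. Applying the induction hypothesis in each variable $\xi_i$ gives \eqref{fock}.

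Apply \eqref{fock} with $n=\ell+1$ to $\Phi=\one\{a<y\}$, and with $n=\ell$ to $\E[\Phi\mid\T_\ell]$. The terms of depth at most $\ell$ agree. Subtracting,
\begin{equation}\label{deep}
v_\ell(y)=\sum_{\sigma\text{ of depth }\ell+1}\frac{\alpha^{|\sigma|}}{\aut\sigma}\,\E\Phi_\sigma^2 .
\end{equation}

\subsection{Comparison with the finite graph}

Take shapes $\sigma_1,\sigma_2,\sigma_3$ of depth $\ell+1$. Form a tree $K$ by drawing arcs from a new node $z$ to their roots $z_1,z_2,z_3$. Let $U$ consist of the nodes of the $\sigma_i$ of depth at most $\ell$. With the three branches ordered, $K$ has $(1+o(1))N^{|K|+1}/\prod_i\aut\sigma_i$ copies on the $N$ nodes.

If $S$ contains such a copy and has no other arc touching $U$, then $z$ is a center of $S$. Moreover, $S$ and $(z,z_1,z_2,z_3)$ determine the shapes and the copy. So \eqref{pars} and Fatou's lemma give
\begin{equation}\label{lower}
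\Theta_\ell\ge\alpha^3\sum_{\sigma_1,\sigma_2,\sigma_3}\ \prod_{i=1}^3\frac{\alpha^{|\sigma_i|}}{\aut\sigma_i}\ \lim_N\E\big[(\E_U\nabla_Kf)^2\big].
\end{equation}

To compute the limit, write the square as a product over two independent samples of the arcs touching $U$. Apply (F2) to $U\cup\{z\}$, and Lemma \ref{forest} to each forest that occurs. This replaces $\nabla_Kf$ by $\nabla_K\tau$, where the nodes of $U\cup\{z\}$ carry Poisson side inputs. The two samples share $(A,B)$, the side inputs of $z$, and the inputs on the nodes of the $\sigma_i$ at depth $\ell+1$.

Keep only the event that $z$ has a single side input, an upper bound $y$. It has probability $\alpha e^{-2\alpha}B(dy)$. On this event, $\tau$ is a sum of terms that each involve one branch, plus
\[
1-\prod_{i:\ (z,z_i)\text{ present}}\one\{a(z_i)<y\}.
\]
The one-branch terms vanish under $\nabla_K$. Hence $\nabla_K\tau=-\prod_i\nabla_{\sigma_i}\one\{a(z_i)<y\}$, with independent factors given $(A,B)$ and $y$. Combining \eqref{upper}, \eqref{deep} and \eqref{lower},
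\[
\alpha^4e^{-2\alpha}\,\E\int v_\ell(y)^3\,B(dy)\le C\ell^{-1/2},
\]
where the expectation is over $(A,B)$. The integral is nonincreasing in $\ell$, so it tends to zero almost surely. The density of $B$ is bounded below, and therefore $\E|a-a'|\to0$ for almost every $(A,B)$. Exchanging successors and predecessors gives $\E|b-b'|\to0$. \qed

\section{Correlations at Finite Temperature}

We prove Theorem \ref{finite}. Put $t=e^{-x}$, $\lambda=(1-t)\sqrt\alpha$ and $\bar x=\max(x,1)$. Then $\bar x/(x\sqrt\alpha)$ is comparable to $1/\lambda$, and both $\sqrt\alpha$ and $x\sqrt\alpha$ are at least $\lambda$. All constants in this section are absolute. Suppose that $\lambda$ is large and that $C_N\to0$ along a subsequence.

\subsection{The belief propagation equation}

This step is standard; compare \cite{BC}. Bound the operator norm of a covariance matrix by its Frobenius norm. For every observable with $|\Phi|\le1$, this gives
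\[
\frac1N\sum_i\Cov(\Phi,\one\{h_i\le r\})^2\le\Big(\frac1{N^2}\sum_{i,j}\Cov(\one\{h_i\le r\},\one\{h_j\le r\})^2\Big)^{1/2}.
\]
So any fixed number of uniform nodes have asymptotically independent heights. Also, adding finitely many arcs does not change the limiting empirical law of the marginals. The marginal density at a node of degree $k$ lies in $[t^k,t^{-k}]$, so these statements hold uniformly in the thresholds $r$.

Pass to a subsequence along which this empirical law converges in distribution, and condition on its limit $\pi$. By (F1) and (F2), it has the following properties.
\begin{enumerate}
\item A marginal $\mu\sim\pi$ has the law of the measure with density proportional to $\exp\sum_k\phi_k$. There are Poisson$(\alpha)$ terms $\phi=\log(t+(1-t)F)$ from successors and Poisson$(\alpha)$ terms $\phi=\log(1-(1-t)F)$ from predecessors. The $F$ are distribution functions of independent samples from $\pi$.
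\item The heights $(g,g')$ of the tail and head of a uniform arc have law $\mu\otimes\mu'$ reweighted by $t^{\one\{g<g'\}}$, where $\mu,\mu'\sim\pi$ are independent.
\item The mean of $\mu$ is Lebesgue measure, because the Gibbs order statistics are those of independent uniform heights.
\item The mean drop along a uniform arc is at most $(2\alpha)^{-1/2}$. Indeed, $\sum_{(i,j)\in D}(h_i-h_j)\le\frac12\sum_i|k_i^{\rm out}-k_i^{\rm in}|$.
\end{enumerate}

\subsection{Many marginals are sharp}

Put $\delta=10^{-3}$. We claim that each fixed interval $J$ satisfies, for large $\lambda$,
\begin{equation}\label{sharp}
\pi\big(\mu(J^c)\le\delta t\big)\ge|J|/4 .
\end{equation}
Given $\mu,\mu'$, let $\xi=g-g'$ under $\mu\otimes\mu'$, and let $P$ be the probability that $\xi>0$. The mean drops along the two possible arcs between $\mu$ and $\mu'$ add up to
\[
G(P)\big(\E[\xi\mid\xi>0]+\E[-\xi\mid\xi<0]\big)\ge G(P)\,\E|\xi|,
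\qquad
G(P)=\frac{(1-t^2)P(1-P)}{(P+t(1-P))(tP+1-P)} .
\]
If $\min(P,1-P)\ge\gamma t$ with $\gamma\le1$, then $G(P)\ge(1-t)\gamma/4$. By property 3, the pairs $(\mu,\mu')$ with $\E|\xi|\le r$ have probability at most $8r$. Property 4 therefore gives
\[
\Pb\big(\min(P,1-P)\ge\gamma t\big)\le8r+\frac{6}{\gamma r\lambda}.
\]
Thus $\min(P,1-P)/t\to0$ in probability as $\lambda\to\infty$, uniformly in the parameters and in $\pi$.

If $F(r),F'(r)\in[\gamma,1-\gamma]$, then $\min(P,1-P)\ge\gamma^2$. So $F(r)$ is usually close to $0$ or $1$. Since its mean is $r$, the median of $\mu$ is asymptotically uniform.

If the medians satisfy $m<m'$, then $1-P\ge1/4$ and $2P\ge\max(1-F(m'),F'(m))$. These two tails are therefore $o(t)$ in probability. Take one median in the middle third of $J$, and let the other fall in the upper or lower third. This proves \eqref{sharp}.

A \emph{rise in $J$} is a successor term whose marginal has $\mu(J^c)\le\delta t$. It is within $2\delta x$ of $-x$ to the left of $J$, and within $2\delta x$ of $0$ to the right. A \emph{fall in $J$} is the corresponding predecessor term, with left and right exchanged. By \eqref{sharp}, the number of each kind is Poisson with mean between $|J|\alpha/4$ and $\alpha$.

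\subsection{Counting hesitant nodes}

Let $I_k=[(2k-1)/9,\,2k/9]$ for $1\le k\le4$, and put
\[
L=\log\frac{\mu(I_3)}{\mu(I_1)},\qquad L'=\log\frac{\mu(I_2)}{\mu(I_4)} .
\]
Call $\mu$ a \emph{hesitant tail} if $-\bar x\le L\le0$ and $\mu(I_1\cup I_3)\ge1-t/100$. Define a \emph{hesitant head} in the same way with $L'$ and $I_2\cup I_4$. We claim that
\begin{equation}\label{count}
\pi(|L|\le3\bar x)\le C/\lambda,\qquad \pi(\text{hesitant tail})\ge c/\lambda .
\end{equation}
The same proof gives these bounds for $L'$ and heads.

Represent each class of rises or falls by an infinite independent sequence, of which a Poisson number is used. Each further rise in $I_2$ increases $L$ by an amount in $[x/2,x]$. Each further fall in $I_2$ decreases it by such an amount. Given everything else, at most $1+12\bar x/x$ values of the number of rises in $I_2$ give $|L|\le3\bar x$. Each value has probability at most $C/\sqrt\alpha$. This proves the first bound.

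For the second bound we use six disjoint classes. Four are the rises in the lower thirds of $I_1$ and $I_3$ and the falls in their upper thirds. The other two are the rises and the falls in $I_2$.

Let $J$ be the middle third of $I_1$ or $I_3$. One term changes $\log\mu(J)$ by at most $x$, so its variance is at most $2\alpha x^2$ by the Poisson Poincar\'e inequality \cite{LP}. Since $\E\mu(J)=1/27$, we have $\mu(J)\ge1/54$ with probability at least $1/54$. Chebyshev's inequality now gives a constant $C_1\ge1$ for which the following event has probability at least $1/2$: both middle thirds have mass at least $e^{-C_1x\sqrt\alpha}$, and all six counts are within $C_1\sqrt\alpha$ of their means.

On this event, add $n=\lceil C_1\sqrt\alpha/\delta\rceil$ terms to each of the first four classes. Their sum plus $nx$ is at least $-8\delta nx$ on the two middle thirds. It is at most $8\delta nx$ on $I_1\cup I_3$, and at most $-(1-8\delta)nx$ elsewhere. The new marginal thus has $|L|\le17\delta nx$, and mass at most $e^{-(1-17\delta)nx}$ outside $I_1\cup I_3$.

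Next add $j$ rises in $I_2$, or $-j$ falls if $j<0$, where $|j|\le n/4$. Since $nx\ge1000\bar x$, at least $\bar x/(2x)$ values of $j$ put $L$ in $[-\bar x,0]$. The outside mass stays below $e^{-nx/2}\le t/100$. Each of these values gives a hesitant tail.

All counts have moved by $O(\sqrt\alpha)$, so the Poisson probability of the vector of counts has changed by a bounded factor. Each final vector arises from at most $n$ pairs of an initial vector and a value of $j$. Summing over the counts, with the sequences and all other terms fixed, and then averaging, gives probability at least $c\bar x/(xn)$. This proves \eqref{count}.

\subsection{Too many correlated arcs}

Consider an arc from a hesitant tail to a hesitant head. Let $w_{ij}$ be the unnormalized weight, in property 2, of the event that $\one\{g\in I_3\}=i$ and $\one\{g'\in I_2\}=j$. The mean reweighting factor is $1$ for $w_{11}$ and at least $t$ for $w_{00}$. For $w_{10}$ and $w_{01}$ it is at most $t(1+(1-t)/49)$. Hence
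\[
\frac{w_{10}w_{01}}{w_{00}w_{11}}\le1-0.95(1-t),
\qquad
\max(w_{10},w_{01})\le3\min(w_{00},w_{11}).
\]
The second inequality uses $L,L'\in[-\bar x,0]$ and $te^{\bar x}\le e$. So the correlation coefficient of the two indicators is at least $0.95(1-t)/16$, which exceeds $\rho:=(1-t)/20$. The reweighted marginals have $|L|\le2\bar x$ and $|L'|\le2\bar x$, respectively.

Return to $D$. Let $U$ be the set of nodes whose marginal has $|L|\le3\bar x$ or $|L'|\le3\bar x$. By \eqref{count}, whp $|U|\le\epsilon N$ with $\epsilon=C/\lambda$. Call an arc $(i,j)$ inside $U$ \emph{strong} if $\one\{h_i\in I_3\}$ and $\one\{h_j\in I_2\}$ have correlation greater than $\rho$. By property 2 and \eqref{count}, with probability bounded away from zero there are at least
\begin{equation}\label{many}
c\,\alpha N/\lambda^2
\end{equation}
strong arcs. For a uniform pair of nodes, the same correlation tends to zero in probability.

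Take a centered Gaussian vector with the correlation matrix of these $2N$ indicators, and record its signs, as in \cite{GW}. A correlation $r$ becomes $(2/\pi)\arcsin r$. Draw $k$ independent copies. Call $(i,j)\in U^2$ \emph{linked} if the product of the two relevant signs has average at least $\rho/3$ over the copies.

Put $q=e^{-k\rho^2/32}$. By Hoeffding's inequality, a strong arc is linked with probability at least $1-q$. Whp all but $o(N^2)$ pairs are linked with probability at most $q$. For large $k$, Markov's inequality then gives an outcome with at most $4qN^2$ linked pairs, in which at least half the strong arcs are linked.

There are at most $2^N4^{k\epsilon N}$ choices of $U$ and of the signs on it. Fix a choice with at most $4qN^2$ linked pairs. The probability that at least $s$ of them are arcs of $D$ is at most
\[
(4q\alpha N)^s/s!\le q^se^{4\alpha N}.
\]
Take $s=\lceil64\epsilon N/\rho^2\rceil$, so that $q^s\le e^{-2k\epsilon N}$. For large fixed $k$, the union bound tends to zero. So whp there are at most $2s\le C\alpha N/\lambda^3$ strong arcs. For large $\lambda$ this contradicts \eqref{many}. \qed

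\end{document}
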